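# The Efficiency Bound for Decision Making with One-sided Feedback and a Weak Shadow Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the evaluation of decision rules when outcomes are seen only after approval, and approval may depend on the outcome. Chu et al. (2024, 2025) attain the semiparametric efficiency bound for this problem when a shadow variable has fixed strength and several regressions are estimated consistently. We determine what replaces their theorem when the strength $\lambda$ may vanish with the sample size $n$. With covariates grouped into $k$ cells, our estimator has mean squared error of order at most $1/(n\lambda)+k/(n\lambda)^2$. When this quantity vanishes and $k=o(n)$, we find the exact risk: it is the classical bound plus an explicit term that can dominate. A minimax lower bound over all estimators matches it, including the constant. For an $s$-smooth regression of a binary outcome on $p$ shadow variables, the classical bound is attainable exactly when $\lambda\gg n^{-2s/(2s+p)}$, whereas consistent evaluation is possible exactly when $\lambda\gg n^{-4s/(4s+p)}$.

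## 1 Introduction

A lender learns whether an applicant repays only if the loan is granted. Employers and admissions offices face the same one-sided feedback. Past decisions often used information missing from the records, so approved and rejected applicants may differ even at equal covariates. The two tasks are to evaluate a new decision rule and to learn a good one from such records.

Chu et al. (2024, 2025) address both tasks with a shadow variable (SV), a covariate that predicts the outcome but does not enter the assignment mechanism. Under a parametric assignment model they derive the efficiency bound $\Upsilon(\pi)$ for the value of a rule $\pi$. Their main result (Theorem 4.2 of the 2024 version) attains this bound at a fixed distribution, given completeness and consistent nuisance regressions.

A variable that the decision maker could afford to ignore may well be a poor predictor. The least eigenvalue $\lambda$ of the information matrix is then small, and $\Upsilon(\pi)$ can be of order $1/\lambda$. Consistency of the regressions says little in this situation, because their error can vanish and still exceed the whole signal in the SV. It is then unclear whether $\Upsilon(\pi)$ is attainable, and what the best attainable risk is.

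We make four contributions. **First**, we derive an efficiency bound that includes the cost of learning where the SV is informative (Theorem 3.3). Its variance formula has the form obtained by Newey & Windmeijer (2009) for estimators with many weak moments. We prove that no estimator can improve on it. To our knowledge, this is the first sharp minimax bound of this kind in a nonlinear semiparametric model. **Second**, we attain the bound throughout the range $k=o(n)$, and give a finite-sample risk bound for every $k$ (Theorem 4.1). At a fixed distribution this recovers the conclusion of Chu et al. without completeness or assumptions on nuisance estimators. **Third**, under smoothness we find the minimax rate and the exact thresholds for efficiency and for consistency (Theorem 5.1). **Fourth**, we bound the regret of the learned rule and show that the term due to the weak SV is unavoidable.

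We assume bounded outcomes and strict overlap. The lower bound concerns models with one weak direction, as in logistic assignment with a single outcome coefficient. We do not treat data-driven choice of $k$.

## 2 Preliminaries

Let $X=(U,Z)$ be the covariates, $A\in\{0,1\}$ the action, and $Y=Y(1)$ the outcome under approval. We observe $n$ independent copies of $O=(X,A,AY)$. A rule $\pi$ maps covariates to $[0,1]$ and has value $V_1(\pi)=\mathbb E\{\pi(X)Y\}$. The model is
$$\mathbb P(A=1\mid X,Y)=\varphi(U,Y;\eta_0),\qquad \eta_0\in\Theta,$$
where $\Theta\subset\mathbb R^d$ is a known closed cube and the law of $(X,Y)$ is unrestricted. Thus $Z$ is the SV.

Put $q(\eta)=A/\varphi(U,Y;\eta)$ and $\rho(\eta)=q(\eta)-1$. A dot denotes a derivative, and the subscript $0$ denotes evaluation at $\eta_0$. Then
$$\mathbb E(\rho_0\mid X)=0,\qquad V_1(\pi)=\mathbb E\{\pi(X)q_0Y\}.\tag{1}$$
Conversely, every law of $O$ with $\mathbb E\{\rho(\eta)\mid X\}=0$ arises from the model with parameter $\eta$. To see this, give $Y$ the conditional law $\mathbb E[q(\eta)\mathbb I\{Y\in\cdot\}\mid X]$ and draw $A$ from $\varphi(\cdot;\eta)$.

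**Assumption 2.1** For a constant $K$, we have $|Y|\le K$ and $1/K\le\varphi\le1-1/K$ on $\Theta$. The $\eta$-derivatives of $\varphi$ up to order $d+2$ are continuous and bounded by $K$. The distance from $\eta_0$ to the boundary of $\Theta$ is at least $1/K$.

In particular, $1/K\le|\rho(\eta)|\le K$. We write $\|\cdot\|_2$ for the $L_2$ norm. The letter $C$ denotes constants depending only on fixed objects such as $K$, $d$ and $\Theta$. Unless stated otherwise, the law and the rule may change with $n$, so our limits are uniform.

Define
$$\sigma^2(X)=\mathbb E(\rho_0^2\mid X),\quad j(X)=\mathbb E(\dot\rho_0\mid X),\quad m(X)=\mathbb E(q_0\rho_0Y\mid X)/\sigma^2(X).$$
Let $\mathcal I=\mathbb E(jj^T/\sigma^2)$ and $b=\mathbb E\{\pi(Y-m)\dot\rho_0\}$. The efficient influence function (EIF) and the bound of Chu et al. (2024, Theorem 3.4) are
$$\phi_{\rm eff}=\pi(q_0Y-\rho_0m)-V_1(\pi)-b^T\mathcal I^{-1}j\rho_0/\sigma^2,$$
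$$\Upsilon(\pi)=\mathbb E\phi_{\rm eff}^2=\operatorname{Var}\{\pi(q_0Y-\rho_0m)\}+b^T\mathcal I^{-1}b.\tag{2}$$
We use the form of $b$ derived in their Appendix C.4. Their displayed statement omits a factor $\mathbb P(A=1\mid X)$ in one term.

## 3 Identification Strength and the Efficiency Bound

Partition the covariate space into $k$ cells. Let $S=S(X)$ be the cell label and $w_c=\mathbb P(S=c)$. The cells may be the levels of a categorical covariate or the cubes of a grid. The partition is *balanced* if $1/(Kk)\le w_c\le K/k$. For a fixed law of $X$, a sequence of partitions is *dense* if $\mathbb E\{f(X)\mid S\}\to f(X)$ in $L_2$ for every $f\in L_2$.

**Assumption 3.1 (strength $\lambda$)** The partition is balanced, $0<\lambda\le1$, and for all $\eta\in\Theta$,
$$r_c(\eta):=\mathbb E\{\rho(\eta)\mid S=c\}=F_c(\eta)^TD\,\vartheta(\eta),$$
where:

(i) $D$ is a diagonal $d\times d$ matrix with diagonal entries in $[\sqrt\lambda,1]$;

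(ii) $\vartheta:\Theta\to\mathbb R^d$ has first and second derivatives bounded by $K$, with $\vartheta(\eta_0)=0$ and $\|\vartheta(\eta)\|\ge\|\eta-\eta_0\|/K$;

(iii) each $F_c$ is $C^{d+1}$, $\|\partial^\iota F_S(\eta)\|_2\le K$ for $|\iota|\le d+1$, and $\|r_S(\eta)\|_2\ge\|D\vartheta(\eta)\|/K$.

Thus, after a smooth change of coordinates, each coordinate is identified at its own scale, as in Stock & Wright (2000). The analyst need not know $\lambda$, $D$, $\vartheta$ or $F$. The assumption makes $\eta_0$ the only zero of $r_S$, so (1) identifies $V_1(\pi)$. Ordinary identification gives $\lambda=1$ (Corollary 4.2). Section 5 gives a model in which $\lambda$ is the outcome variance explained by the SV.

Define the cell quantities
$$\sigma_c^2=\mathbb E(\rho_0^2\mid S=c),\qquad j_c=\mathbb E(\dot\rho_0\mid S=c),$$
$$m_c=\mathbb E(q_0\rho_0Y\mid S=c)/\sigma_c^2,\qquad \kappa_c=\mathbb E(\rho_0\dot\rho_0\mid S=c)/\sigma_c^2.$$
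Let $\mathcal I_k$, $b_k$ and $\phi_k$ be $\mathcal I$, $b$ and $\phi_{\rm eff}$ with $(\sigma^2,j,m)$ replaced by $(\sigma_S^2,j_S,m_S)$. Put
$$\xi=\dot\rho_0-\kappa_S\rho_0,\qquad \Lambda=\sum_{c=1}^k\frac{\mathbb E(\xi\xi^T\mid S=c)}{\sigma_c^2},\qquad \beta=\mathcal I_k^{-1}b_k.$$
The new bound and its rate are
$$\Upsilon_n(\pi)=\mathbb E\phi_k^2+\frac{\beta^T\Lambda\beta}{n},\qquad \delta_n^2=\frac1{n\lambda}+\frac{k}{n^2\lambda^2}.\tag{3}$$

We say that the partitions *resolve* the law if $\mathcal I^{-1/2}\mathcal I_k\mathcal I^{-1/2}\to I$ and $\|m-m_S\|_2\to0$. This is a population property and involves no estimator. Under it, $\mathbb E\phi_k^2=\Upsilon(\pi)+o(1/\lambda)$ (Appendix C.2), so $\beta^T\Lambda\beta/n$ is the correction to (2).

We show that the correction is unavoidable near any law at which one direction is unidentified.

**Assumption 3.2** There are a fixed law $P_\circ$ of $O$, a fixed rule $\pi$, and a $C^{d+2}$ curve $\eta(t)$ in the interior of $\Theta$ such that $\mathbb E_\circ\{\rho(\eta(t))\mid X\}=0$ for $t$ near $0$. Put $v=\dot\eta(0)$. At $(P_\circ,\eta(0))$, the matrix $\mathcal I$ has rank $d-1$, the number $\ell=v^Tb$ is nonzero, and
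$$\nu(X)=\min_{\kappa\in\mathbb R}\mathbb E_\circ\{(v^T\dot\rho_0-\kappa\rho_0)^2\mid X\}/\sigma^2(X)$$
is bounded away from zero.

For example, let $\operatorname{logit}\varphi=\alpha^TU+\gamma Y$, where $U$ contains an intercept and $\mathbb E(UU^T)$ is nonsingular. Suppose that approved outcomes follow a linear regression on $U$ with a nondegenerate error independent of $X$. A change in $\gamma$ can then be absorbed by $\alpha$. Along the resulting curve,
$$\ell=-\mathbb E\{\pi(X)(1-A)\operatorname{Var}(Y\mid X,A=0)\}.$$
Assumption 3.2 holds here for every rule that approves with positive probability.

**Theorem 3.3** *Let Assumptions 2.1 and 3.2 hold, and let the partitions be balanced and dense under $P_\circ$. Suppose that $k\to\infty$, $k/n\to0$, $\lambda\to0$ and $\delta_n\to0$. Put $\bar\nu=\sum_c\mathbb E_\circ\{\nu(X)\mid S=c\}$, which is of order $k$. For each $\varepsilon\in(0,1]$ there are sets $\mathcal N_n$ of laws in the model, with $dP/dP_\circ=1+O(\sqrt\lambda)$, having the following properties.*

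*(i) After shrinking $\Theta$ to a fixed cube and enlarging $K$, these laws satisfy Assumptions 2.1 and 3.1 for large $n$. Uniformly over $\mathcal N_n$, the partitions resolve the law, and*
$$\Upsilon(\pi)\sim\frac{\ell^2}{\lambda},\qquad \Upsilon_n(\pi)\sim\frac{\ell^2}{\lambda}\Big(1+\frac{\bar\nu}{n\lambda}\Big).$$

*(ii) With the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde V}\ \sup_{P\in\mathcal N_n}\frac{n\,\mathbb E_P\{\widetilde V-V_1(\pi)\}^2}{\Upsilon_n(\pi)}\ge\frac1{1+\varepsilon}.$$

The classical bound therefore understates the risk by the factor $1+\bar\nu/(n\lambda)$, which may diverge.

## 4 Efficient Decision Evaluation and Learning

Set aside a pilot sample of size $n_0=\min(\lceil\sqrt{nk}\rceil,\lfloor n/2\rfloor)$. From it, compute for each cell:

- $\widehat w_c$, the cell frequency clipped to $[1/(Kk),K/k]$;
- $\widehat\sigma_c^2(\eta)$, the cell mean of $\rho(\eta)^2$;
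- $\widehat m_c(\eta)$, the cell mean of $q(\eta)\rho(\eta)Y$ divided by $\widehat\sigma_c^2(\eta)$.

For an empty cell use $\widehat\sigma_c^2=1$ and $\widehat m_c=0$. Let $\mathbb P_n$ average over the other $n_1=n-n_0$ observations. On these observations, let $\widehat\eta$ minimize over $\Theta$ the criterion
$$Q(\eta)=\frac1{n_1(n_1-1)}\sum_{i\ne l}\frac{\rho_i(\eta)\rho_l(\eta)\,\mathbb I\{S_i=S_l\}}{\widehat w_{S_i}\widehat\sigma_{S_i}^2(\eta)}.\tag{4}$$
The value estimator is
$$\widehat V(\pi)=\mathbb P_n\{\pi(X)\widehat\psi\},\qquad \widehat\psi=q(\widehat\eta)Y-\rho(\widehat\eta)\,\widehat m_S(\widehat\eta).\tag{5}$$
Omitting the terms with $i=l$ removes the bias from using many cells, as in Angrist et al. (1999). Letting the denominator vary with $\eta$ is the continuous updating of Hansen et al. (1996). It replaces $\dot\rho_0$ by its residual $\xi$ in the variance.

**Theorem 4.1** *Let Assumptions 2.1 and 3.1 hold.*

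*(i) For all $n\ge4$, all $k$ and every rule $\pi$,*
$$\mathbb E\|\widehat\eta-\eta_0\|^2+\mathbb E\{\widehat V(\pi)-V_1(\pi)\}^2\le C\delta_n^2.$$

*(ii) If $\delta_n\to0$ and $k/n\to0$, then*
$$\mathbb E\{\widehat V(\pi)-V_1(\pi)\}^2=\Upsilon_n(\pi)/n+o(\delta_n^2).$$
*If also $\Upsilon_n(\pi)/(n\delta_n^2)$ stays away from zero, then $\sqrt{n/\Upsilon_n(\pi)}\,\{\widehat V(\pi)-V_1(\pi)\}$ converges in law to $N(0,1)$.*

*(iii) If $n\lambda\to\infty$, $k=o(n\lambda)$ and the partitions resolve the law, then*
$$\|\widehat V(\pi)-V_1(\pi)-\mathbb P_n\phi_{\rm eff}\|_2=o\{(n\lambda)^{-1/2}\}.$$

On the sets of Theorem 3.3, $\Upsilon_n(\pi)\asymp n\delta_n^2$. The normalized risk of $\widehat V$, computed on the cube of that theorem, therefore tends to one uniformly. Since $\varepsilon$ is arbitrary, the constant in (3) is sharp.

**Corollary 4.2** *Fix a law satisfying Assumption 2.1. Suppose that $\eta_0$ is the only solution of $\mathbb E\{\rho(\eta)\mid X\}=0$ in $\Theta$ and that $\mathcal I$ is nonsingular. For balanced dense partitions with $k=o(n)$,*
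$$\|\widehat V(\pi)-V_1(\pi)-\mathbb P_n\phi_{\rm eff}\|_2=o(n^{-1/2}).$$

This is the conclusion of Theorem 4.2 in Chu et al. (2024). It needs no completeness, no preliminary root-$n$ estimator and no smoothness of the regressions.

For learning, let $\Pi$ be a countable class of deterministic rules with VC dimension $\mathrm{VC}(\Pi)\ge1$, and let $\widehat\pi$ maximize (5) over $\Pi$. Since (5) is linear in $\pi$, the reduction of Chu et al. to weighted classification applies, with labels $\mathbb I\{\widehat\psi_i>0\}$ and weights $|\widehat\psi_i|$.

**Proposition 4.3** *Under Assumptions 2.1 and 3.1,*
$$\sup_{\pi\in\Pi}V_1(\pi)-\mathbb EV_1(\widehat\pi)\le C\big\{\sqrt{\mathrm{VC}(\Pi)/n}+\delta_n\big\}.$$

## 5 A Synthetic Scenario

We now solve a minimax problem whose statement involves no partition. Let $U\in\{1,\dots,d-1\}$, $Z\in[0,1]^p$ and $Y\in\{-1,1\}$, coding default and repayment. Let $\operatorname{logit}\varphi=\alpha_u+\gamma y$ and $\Theta=[-2,2]^d$. Write $\mu(x)=\mathbb E(Y\mid X=x)$.

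Fix $s>0$. The class $\mathcal H_n$ consists of the laws for which:

- $\eta_0\in[-1,1]^d$, and $X$ has density in $[1/2,2]$ relative to the uniform law;
- $|\mu|\le1/2$, and each $\mu(u,\cdot)$ has Hölder norm of order $s$ at most one;
- $\lambda\le\mathbb E\operatorname{Var}\{\mu(X)\mid U\}\le2\lambda$.

**Theorem 5.1** *Let $\lambda=\lambda_n\to0$, fix a rule $\pi$ that is not almost everywhere zero, and put*
$$\mathcal R_n=\min\Big\{1,\ \frac1{n\lambda}+\frac{\lambda^{-p/(2s)}}{n^2\lambda^2}\Big\}.$$

*(i) The minimax mean squared error for $V_1(\pi)$ over $\mathcal H_n$ is of order $\mathcal R_n$. It tends to zero if and only if $\lambda n^{4s/(4s+p)}\to\infty$.*

*(ii) Suppose that $n\lambda\to\infty$. Some estimator satisfies*
$$\limsup_n\ \sup_{\mathcal H_n}\ n\,\mathbb E\{\widetilde V-V_1(\pi)\}^2/\Upsilon(\pi)\le1$$
*if and only if $\lambda n^{2s/(2s+p)}\to\infty$.*

*(iii) The minimax regret for choosing between approving everyone and rejecting everyone is of order $\mathcal R_n^{1/2}$.*

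*The estimator (5) on a regular grid attains all three upper bounds.*

Between the two thresholds, the signal in the SV is smaller than the minimax squared error $n^{-2s/(2s+p)}$ of nonparametric regression. The value can still be estimated consistently there.

## A Related Work

**Shadow Variables** Ai et al. (2020) and Morikawa & Kim (2021) construct efficient estimators under a parametric nonignorable mechanism at a fixed distribution. Corollary 4.2 belongs to that line of work, and we include it to show that Theorem 4.1 contains the classical case. Li et al. (2023) replace the parametric mechanism by a representer equation. Bücker (2026) studies inference as the relevance of an SV vanishes, and is the closest work in motivation. Chen et al. (2026) call an SV weak when completeness is not imposed, and obtain partial identification.

**Many Weak Instruments** The closest technical work is Newey & Windmeijer (2009). They obtain the two-term variance for generalized empirical likelihood when $k^3/n\to0$, and compare it with that of other moment estimators. For cell moments, we extend the range to $k=o(n)$ and prove minimax optimality over all estimators. Criteria related to (4) appear in Hausman et al. (2012) and Antoine & Lavergne (2014). In linear models, the consistency condition $n\lambda/\sqrt k\to\infty$ is due to Chao & Swanson (2005), and Mikusheva & Sun (2022) prove its necessity. Chioda & Jansson (2009) prove optimality among invariant procedures in the homoskedastic Gaussian linear model.

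**Lower Bounds** Our argument modifies the van Trees inequality (Gill & Levit, 1995) by an integration by parts with a Stein kernel (Stein, 1986). Dalalyan et al. (2006) showed that learning a nuisance function causes a second-order loss of information in a regular model. Here the loss is of first order. The exponent $4s/(4s+p)$ and the use of histograms at every smoothness level come from nonparametric testing (Ingster, 1987).

## B Derivation of the Efficiency Bound

In this appendix Assumptions 2.1 and 3.2 hold, the partitions are balanced, $k\to\infty$ and $\lambda\to0$.

**A least favorable family.** Write $\langle f,g\rangle=\mathbb E_\circ(fg\mid X)$. Let $e_t$ be $\rho(\eta(t))$ normalized in this inner product. Then $\langle e_t,1\rangle=0$, $\langle\dot e_0,e_0\rangle=0$ and $\langle\dot e_0,\dot e_0\rangle=\nu$.

Let $g_t$ be the normalization of $\dot e_0-\langle\dot e_0,e_t\rangle e_t$. For small $t$, it is bounded together with its first two derivatives. Moreover $g_0=\dot e_0/\sqrt\nu$ and $\dot g_0=-\sqrt\nu\,e_0$. Hence
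$$\langle g_t,1\rangle=\langle\dot g_t,1\rangle=\langle g_t,e_t\rangle=\langle g_t,\dot g_t\rangle=0,\qquad\langle\dot g_t,\dot g_t\rangle=\nu\{1+O(|t|)\}.\tag{6}$$

Let $\chi(X)$ be uniformly bounded, with $\mathbb E_\circ(\chi^2\mid S)=1$. For $a\in\mathbb R^k$ with small entries, define
$$dP_{t,a}=\{1+a_S\chi(X)g_t\}\,dP_\circ.$$
By (6), this law has the same covariate distribution as $P_\circ$ and satisfies $\mathbb E\{\rho(\eta(t))\mid X\}=0$. It thus lies in the model with parameter $\eta(t)$. Denote its value by $V(t,a)$.

**Priors.** Put
$$\nu_c=\mathbb E_\circ(\chi^2\nu\mid S=c),\quad\bar\nu=\sum_c\nu_c,\quad\zeta=\frac{n\lambda}{\bar\nu},\quad\tau_c^2=\frac{\zeta}{nw_c}\asymp\lambda.$$
Fix $\varepsilon\in(0,1]$. Let the $a_c$ be independent, with densities $f_c(a)\propto(M_c^2-a^2)_+^{1/\varepsilon}$, where $M_c^2=(2/\varepsilon+3)\tau_c^2$. They have mean zero and variance $\tau_c^2$. On the support, the function $T_c(a)=(M_c^2-a^2)/(2/\varepsilon+2)$ satisfies
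$$(T_cf_c)'=-af_c,\qquad T_c^2\le(1+\varepsilon)\tau_c^4.\tag{7}$$
Independently, give $t$ the cosine-squared density $\varpi$ on $[-h,h]$. Here $h=\min(h_0,\sqrt{\delta_n})$ and $h_0$ is a small constant. This density has Fisher information at most $10/h^2$.

Call $a$ *typical* if
$$\Big|\lambda^{-1}\sum_cw_c\nu_ca_c^2-1\Big|\le k^{-1/4},\qquad\big\|\lambda^{-1/2}\mathbb E_\circ(a_S\chi\sqrt\nu\,j/\sigma)\big\|\le k^{-1/4},\tag{8}$$
where $j$ and $\sigma$ are computed at $(P_\circ,\eta(0))$. Both expressions involve sums of $k$ independent centered terms of size $O(1/k)$. By Hoeffding's inequality, (8) fails with prior probability at most $Ce^{-\sqrt k/C}$.

Let $\mathcal N_n=\{P_{t,a}:|t|\le h,\ a\text{ typical}\}$, and let $\mathcal M_n$ be the minimax mean squared error for the value over $\mathcal N_n$.

**Theorem B.1** *For large $n$, $\mathcal M_n\ge\min(1,\delta_n^2)/C$. If $\delta_n\to0$ and $k/n\to0$, then*
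$$\mathcal M_n\ge\{1-o(1)\}\,\frac{\ell^2}{n\lambda}\cdot\frac{(1+\zeta)^2}{\zeta(1+\varepsilon+\zeta)}.\tag{9}$$

## C Technical Proofs

### C.1 Proof of Theorem B.1

**Step 1: a modified score.** Put $x_i=\chi(X_i)g_t(O_i)$ and $y_i=\chi(X_i)\dot g_t(O_i)$. With sums over the $N_c$ observations in cell $c$, define
$$R_c=\sum y_i,\qquad W_c=\sum\frac{x_i}{1+a_cx_i},\qquad R_c'=\sum\frac{x_iy_i}{1+a_cx_i}.$$
The score for $a_c$ is $W_c$. The score for $t$ is $\mathcal S=\sum_c(a_cR_c-a_c^2R_c')$. With $\theta=1/(1+\zeta)$, define
$$\widetilde{\mathcal S}=\sum_c\mathbb I\{N_c\ge2\}\Big[R_c\{(1-\theta)a_c+\theta T_c(a_c)W_c\}-a_c^2R_c'\Big].$$
We claim that
$$\mathbb E(\widetilde{\mathcal S}-\mathcal S\mid t,\text{data})=0,\qquad\mathbb E(\widetilde{\mathcal S}\mid t,a)=0.\tag{10}$$

Given $t$ and the data, $a_c$ has density proportional to $f_c(a)\prod(1+ax_i)$. Integration by parts using (7) shows that $a_c$ and $T_c(a_c)W_c$ have the same posterior mean. The factor $R_c$ does not depend on $a$. If $N_c=1$, the cell's contribution to $\mathcal S$ has posterior mean proportional to $\int af_c(a)\,da=0$. This proves the first identity.

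Next condition on $t$, $a$ and the cell labels. By (6), each of $y_i$, $x_i/(1+a_cx_i)$ and their product has mean zero. The cell terms of $\widetilde{\mathcal S}$ are therefore independent and centered, which proves the second identity.

**Step 2: its variance.** Under the same conditioning, with $\Delta_n=h+\sqrt\lambda$, expanding the sums gives
$$\mathbb ER_c^2=N_c\nu_c\{1+O(\Delta_n)\},\qquad|\mathbb ER_c^2W_c|+\mathbb E(R_c')^2\le CN_c,$$
$$\mathbb ER_c^2W_c^2=N_c(N_c-1)\nu_c\{1+O(\Delta_n)\}+O(N_c).$$
Also $\tau_c^2\mathbb EN_c=\zeta$, $\tau_c^4\mathbb EN_c(N_c-1)\le\zeta^2$ and $1-\theta=\zeta\theta$.

When $N_c\ge2$ we have $N_c\le N_c(N_c-1)$. Each cell term therefore has second moment at most
$$C\{\zeta^3\theta^2+\zeta^2\theta^2+\min(\zeta,\zeta^2)\}\le C\zeta^2\theta.$$
Since $k\zeta^2\theta\asymp\delta_n^{-2}$,
$$\mathbb E(\widetilde{\mathcal S}^2\mid t)\le C/\delta_n^2.\tag{11}$$

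Now let $\delta_n\to0$ and $k/n\to0$. By (7), the second moment of $R_c\{(1-\theta)a_c+\theta T_cW_c\}$ is at most
$$\{1+o(1)\}\,\nu_c\theta^2\zeta^2(\zeta+1+\varepsilon)+C(\tau_c\zeta^2\theta+\zeta\tau_c^2).$$
The second moment of $a_c^2R_c'$ is at most $C\zeta\tau_c^2$. These error terms are $o(\zeta^2\theta)$, because $\tau_c\to0$ and $\tau_c^2/(\zeta\theta)=1/(nw_c)+\tau_c^2\to0$. Using the triangle inequality in each cell and summing,
$$\mathbb E(\widetilde{\mathcal S}^2\mid t)\le\{1+o(1)\}\,n\lambda\,\frac{\zeta(1+\varepsilon+\zeta)}{(1+\zeta)^2}.\tag{12}$$

**Step 3: the risk.** We may assume that $|\widetilde V|\le K$. Integration by parts in $t$ gives
$$\mathbb E\big[\{\widetilde V-V(t,a)\}(\mathcal S+\varpi'/\varpi)\big]=\mathbb E\,\partial_tV(t,a)=\ell+O(h).$$
The last equality holds because $V$ is affine in $a$, $\mathbb Ea=0$, and $v^Tj=0$ under $P_\circ$.

By (10), replacing $\mathcal S$ by $\widetilde{\mathcal S}$ changes neither the term involving $\widetilde V$ nor the term involving $V$. The Cauchy–Schwarz inequality yields
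$$\mathbb E\{\widetilde V-V(t,a)\}^2\ge\frac{\{\ell+O(h)\}^2}{\mathbb E\widetilde{\mathcal S}^2+10/h^2}.$$

If $n\lambda\le k^2$, then $\min(1,\delta_n^2)\ge k^{-2}$. Atypical values of $a$ contribute at most $Ce^{-\sqrt k/C}=o(k^{-2})$ to the left side. Both claims then follow from (11) and (12).

If $n\lambda>k^2$, then $\zeta\to\infty$ and $\delta_n^2\sim1/(n\lambda)\to0$. Fix one typical $a$. By (6) and (8), the information for $t$ is $n\lambda\{1+o(1)\}$, and $\partial_tV=\ell+o(1)$. The same argument with the unmodified score gives the lower bound $\{1-o(1)\}\ell^2/(n\lambda)$, which proves both claims in this case. □

### C.2 Proof of Theorem 4.1

**Step 1: consequences of Assumption 3.1.** Put $J=D\dot\vartheta(\eta_0)$, so that $\|J^{-1}\|\le K/\sqrt\lambda$. Differentiating the factorization at $\eta_0$ gives
$$j_c=J^TF_c(\eta_0),\qquad\mathcal I_k=J^T\bar GJ,\qquad\bar G=\mathbb E\{F_S(\eta_0)F_S(\eta_0)^T/\sigma_S^2\}.\tag{13}$$
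Letting $\eta\to\eta_0$ along lines in Assumption 3.1(iii) shows that $\bar G\succeq I/C$. Balance gives $\max_c\|\partial^\iota F_c\|\le C\sqrt k$. Consequently
$$\|\mathcal I_k^{-1}\|+\|\beta\|\le C/\lambda,\qquad\|\phi_k\|_2\le C/\sqrt\lambda,\qquad|\phi_k|\le C\sqrt{k/\lambda}.\tag{14}$$

**Step 2: moment bounds.** Consider a U-statistic whose kernel satisfies $|H|\le Ck\,\mathbb I\{S=S'\}$. Its degenerate Hoeffding component has second moment at most $C\,\mathbb EH^2/n^2\le Ck/n^2$.

If $k\le n$, this component has fourth moment at most $Ck^2/n^4$. Indeed, its symmetrized kernel $H_2$ is bounded by $C(k\,\mathbb I\{S=S'\}+1)$. Conditioning on $O_l$ gives
$$\mathbb E\Big\{\sum_{i<l}H_2(O_i,O_l)\Big\}^4\le C(n^2k^2+nk^3).$$
These inner sums are martingale differences in $l$, so Burkholder's inequality gives the claim.

Condition on the pilot sample and put $\Omega_c(\eta)=w_c/\{\widehat w_c\widehat\sigma_c^2(\eta)\}$. It lies in $[1/C,C]$ and has bounded derivatives up to order $d+2$. With $z=D\vartheta(\eta)$, the Hoeffding decomposition of (4) is
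$$Q(\eta)=z^TG(\eta)z+2z^TL(\eta)+R(\eta),\tag{15}$$
where $G=\mathbb E(\Omega_SF_SF_S^T)$, $L=(\mathbb P_n-\mathbb E)(\rho\,\Omega_SF_S)$, and $R$ is the degenerate component.

For $|\iota|\le d+1$, we have $\mathbb E\|\partial^\iota L\|^2\le C/n$ and $\mathbb E\|\partial^\iota L\|^4\le C(n^{-2}+kn^{-3})$. The U-statistic bounds apply to $\partial^\iota R$ for $|\iota|\le d+2$.

Put $\epsilon_n=\sqrt\lambda\,\delta_n$ and
$$M=\epsilon_n^{-1}\sup_\Theta\big\{\|L\|+\|\dot L\|+\lambda^{-1/2}(\|\dot R\|+\|\ddot R\|)\big\}.$$
On a cube, $\sup|f|\le C\sum_{|\iota|\le d}\int|\partial^\iota f|$. Hence $\mathbb EM^2\le C$ always, and $\mathbb EM^4\le C$ when $k\le n$.

**Step 3: part (i).** Write $\Delta=\eta-\eta_0$, so that $\|\Delta\|\le K\|z\|/\sqrt\lambda$. By (15) and Assumption 3.1(iii),
$$Q(\eta)-Q(\eta_0)\ge\|z\|^2/C-CM\epsilon_n\|z\|.$$
At the minimizer, therefore,
$$\|\widehat z\|\le CM\epsilon_n,\qquad\|\widehat\eta-\eta_0\|\le CM\delta_n.\tag{16}$$
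Let $\widehat V(\pi;\eta)$ be (5) evaluated at $\eta$. It has bounded first and second derivatives. By (1), $\widehat V(\pi;\eta_0)$ is conditionally unbiased, with variance at most $C/n$. Part (i) follows.

**Step 4: linearization.** From now on $\delta_n\to0$ and $k/n\to0$. Put $G_0=G(\eta_0)\succeq I/C$ and
$$T=L(\eta_0)+\tfrac12J^{-T}\dot R(\eta_0)=\tfrac12J^{-T}\dot Q(\eta_0).$$
Since $\Delta=J^{-1}z+O(\|\Delta\|^2)$ and $G$ is Lipschitz, (15) gives
$$\big|Q(\eta)-Q(\eta_0)-z^TG_0z-2z^TT\big|\le C\|\Delta\|(\|z\|^2+M\epsilon_n\|z\|).$$
The quadratic is minimized at $z^*=-G_0^{-1}T$, and $\|z^*\|\le CM\epsilon_n$.

Suppose that $M\le\delta_n^{-1/2}$. Then $\|D^{-1}z^*\|\le C\sqrt{\delta_n}$, and the inverse function theorem gives $\eta^*\in\Theta$ with $D\vartheta(\eta^*)=z^*$. The inequality $Q(\widehat\eta)\le Q(\eta^*)$ now yields $\|\widehat z-z^*\|^2\le CM^3\delta_n\epsilon_n^2$.

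If instead $M>\delta_n^{-1/2}$, then (16) gives $\|\widehat z-z^*\|^2\le CM^3\delta_n^{1/2}\epsilon_n^2$. As $\mathbb EM^4\le C$, the two cases together give
$$\widehat\eta-\eta_0=-J^{-1}G_0^{-1}T+o_{L_2}(\delta_n).\tag{17}$$

**Step 5: removing the pilot estimates.** Let $\widehat\kappa_c$ be the pilot version of $\kappa_c$, set to zero in an empty cell. Differentiating (4) shows that $\dot Q(\eta_0)/2$ equals
$$\Gamma=\frac1{n_1(n_1-1)}\sum_{i\ne l}\frac{\rho_{0i}\,\xi_l\,\mathbb I\{S_i=S_l\}}{w_{S_i}\sigma_{S_i}^2}$$
with $(\sigma_c^{-2},\kappa_c)$ replaced by $(\Omega_c(\eta_0),\widehat\kappa_c)$. Put
$$E_c=|\Omega_c(\eta_0)-\sigma_c^{-2}|+\|\widehat\kappa_c-\kappa_c\|+|\widehat m_c(\eta_0)-m_c|.$$
These errors are bounded. The variances of cell means and cell frequencies give $\max_c\mathbb EE_c^2\le Ck/n_0\to0$. It follows that $\|G_0-\bar G\|\le\sum_cw_cE_c\|F_c(\eta_0)\|^2$ is bounded and tends to zero in mean.

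The linear component of $T-J^{-T}\Gamma$ is $\mathbb P_n\{\rho_0F_S(\Omega_S-\sigma_S^{-2})\}$, evaluated at $\eta_0$. It has mean square $o(1/n)$. The degenerate component has mean square at most $C\sum_c\mathbb EE_c^2/(n^2\lambda)=o(\epsilon_n^2)$. By (13) and (17),
$$\widehat\eta-\eta_0=-\mathcal I_k^{-1}\Gamma+o_{L_2}(\delta_n).$$

The gradient of $\widehat V(\pi;\eta)$ at $\eta_0$ is bounded and differs from $b_k$ by $o_p(1)$. Here the term containing the derivative of $\widehat m_S$ is centered, by (1). Replacing $\widehat m_S(\eta_0)$ by $m_S$ in $\widehat V(\pi;\eta_0)$ costs $o_{L_2}(n^{-1/2})$, again by (1).

Write $\Gamma=\mathbb P_n(\rho_0j_S/\sigma_S^2)+\Gamma_2$, where $\Gamma_2$ is degenerate. Taylor's formula and (16) give
$$\widehat V(\pi)-V_1(\pi)=\mathbb P_n\phi_k-\beta^T\Gamma_2+o_{L_2}(\delta_n).\tag{18}$$
The two leading terms are uncorrelated. Since $\mathbb E(\rho_0\mid S)=0$ and $\mathbb E(\rho_0\xi\mid S)=0$, the $(i,l)$ and $(l,i)$ terms of $\Gamma_2$ are uncorrelated as well. Therefore
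$$\operatorname{Var}(\Gamma_2)=\frac{\Lambda-\mathcal I_k}{n_1(n_1-1)}.$$
As $n_1/n\to1$ and $\beta^T\mathcal I_k\beta\le C/\lambda$, this proves the risk formula in (ii).

**Step 6: normality.** We follow the martingale argument of Hall (1984). Write the leading terms of (18), divided by $\delta_n$, as $\sum_lD_l$, where
$$D_l=f(O_l)+\sum_{i<l}H(O_i,O_l)$$
and $H$ is symmetric and degenerate. By (14), $\mathbb Ef^2\le C/n$ and $|f|\le C\sqrt{k/n}$.

Put $u=1/(n^2\lambda\delta_n)$, so that $n^2u^2k\le1$ and $nu\le\delta_n$. Let $B(o,o')=\mathbb E\{H(o,O)H(o',O)\}$. Then
$$|H|\le Cu(k\,\mathbb I\{S=S'\}+1),\qquad|B|\le Cu^2(k\,\mathbb I\{S=S'\}+1).$$
In particular, the integral operator with kernel $H$ has norm at most $Cu$. We obtain
$$\sum_l\mathbb ED_l^4\le C(k/n+n^2u^4k^3+n^3u^4k^2)\to0.$$
The conditional variance of $D_l$ given the past is
$$\mathbb Ef^2+2\sum_{i<l}\mathbb E\{f(O)H(O_i,O)\mid O_i\}+\sum_{i,i'<l}B(O_i,O_{i'}).$$
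The sum of these quantities over $l$ has variance at most
$$C(n^3u^2\,\mathbb Ef^2+n^3u^4k^2+n^4u^4k)\le C(\delta_n^2+1/n)\to0.$$
The total variance stays away from zero by hypothesis. The martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1) completes (ii).

**Step 7: part (iii).** The scores $s_k=\rho_0j_S/\sigma_S^2$ and $s_*=\rho_0j/\sigma^2$ satisfy $\mathbb E(s_ks_*^T)=\mathcal I_k$. When the partitions resolve the law,
$$\|b^T\mathcal I_k^{-1}s_k-b^T\mathcal I^{-1}s_*\|_2^2=b^T(\mathcal I_k^{-1}-\mathcal I^{-1})b=o(1/\lambda).$$
Also $\|b_k-b\|\le C\|m-m_S\|_2\to0$. Hence $\|\phi_k-\phi_{\rm eff}\|_2=o(\lambda^{-1/2})$ and $\mathbb E\phi_k^2=\Upsilon(\pi)+o(1/\lambda)$.

If $k=o(n\lambda)$, then $\delta_n^2\sim1/(n\lambda)$ and $\|\beta^T\Gamma_2\|_2\le C\sqrt k/(n\lambda)=o(\delta_n)$. Part (iii) follows from (18). □

### C.3 Proof of Theorem 3.3

Use the sets $\mathcal N_n$ of Appendix B, at first with a general $\chi$. Choose local $C^{d+2}$ coordinates $(\alpha,\gamma)\in\mathbb R^{d-1}\times\mathbb R$ in which $\eta(t)=(0,t)$. Neither $\Upsilon$ nor $\Upsilon_n$ depends on the coordinates. Under $P_{t,a}$,
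$$\mathbb E\{\rho(\alpha,\gamma)\mid X\}=\alpha^TF^{(1)}+\sqrt\lambda\,(\gamma-t)F^{(2)},$$
where
$$F^{(1)}=\int_0^1\mathbb E\{\partial_\alpha\rho(u\alpha,\gamma)\mid X\}\,du,\qquad F^{(2)}=\frac{a_S\chi}{\sqrt\lambda}\int_0^1\big\langle g_t,\partial_\gamma\rho(0,t+u(\gamma-t))\big\rangle\,du.$$
Both functions are bounded, together with their derivatives up to order $d+1$. Take $F=(F^{(1)},F^{(2)})$, $\vartheta=(\alpha,\gamma-t)$ and $D=\operatorname{diag}(1,\dots,1,\sqrt\lambda)$.

At the true parameter, uniformly over $\mathcal N_n$,
$$F^{(1)}=j_\alpha+o(1),\qquad F^{(2)}=\lambda^{-1/2}a_S\chi\,\sigma\sqrt\nu+o(1).$$
Here $j_\alpha$, the $\alpha$-block of $j$, and $\sigma$ are computed under $P_\circ$. By (8),
$$\mathbb E(FF^T/\sigma^2)=\operatorname{diag}(\mathcal I^\circ_{\alpha\alpha},1)+o(1).\tag{19}$$
The block $\mathcal I^\circ_{\alpha\alpha}$ is nonsingular by the rank condition. The last coordinate of $b$ tends to $\ell$. Thus (2) gives
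$$\Upsilon(\pi)\sim\ell^2/\lambda.\tag{20}$$

Now take $\chi\equiv1$. The factor $a_S/\sqrt\lambda$ is bounded and constant on cells. By density, the cell averages $F_S$ approximate $F$ in $L_2$ at the true parameter, uniformly over $\mathcal N_n$. The same holds for the conditional moments defining $\sigma^2$, $m$ and $\nu$.

Hence (19) also holds for $\bar G$, and the partitions resolve the law. Since $F_S$ is Lipschitz in the parameter, its Gram matrix stays bounded below on a fixed small cube around $\eta(0)$. This verifies Assumption 3.1.

Let $\mathbf e_d$ be the last coordinate vector. We have
$$\beta=D^{-1}\bar G^{-1}D^{-1}b_k=\lambda^{-1}\{\ell\,\mathbf e_d+o(1)\}.$$
Also $\|\Lambda\|\le Ck$, while density and balance give $\Lambda_{dd}=\bar\nu+o(k)$. Therefore $\beta^T\Lambda\beta\sim\ell^2\bar\nu/\lambda^2$. Together with (20) and Step 7 of Appendix C.2, this proves (i).

Finally, $1+\varepsilon+\zeta\le(1+\varepsilon)(1+\zeta)$ and $1/\zeta=\bar\nu/(n\lambda)$. Thus (9) proves (ii). □

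### C.4 Proofs of Corollary 4.2 and Proposition 4.3

For the corollary, take $D=I$, $\vartheta=\eta-\eta_0$ and
$$F(X;\eta)=\int_0^1\mathbb E\{\dot\rho(\eta_0+u(\eta-\eta_0))\mid X\}\,du.$$
The ratio $\|\mathbb E\{\rho(\eta)\mid X\}\|_2/\|\eta-\eta_0\|$ is bounded below. Near $\eta_0$ this follows from nonsingularity of $\mathcal I$, and elsewhere from uniqueness and compactness.

The family $\{F(\cdot;\eta):\eta\in\Theta\}$ is compact in $L_2$, so its cell averages converge uniformly. Assumption 3.1 therefore holds for large $n$, with $\lambda=1$ and a larger $K$. The partitions resolve the law by density and boundedness. Theorem 4.1(iii) applies.

For the proposition, note that
$$\sup_\pi|\widehat V(\pi)-\widehat V(\pi;\eta_0)|\le C\|\widehat\eta-\eta_0\|.$$
Given the pilot sample, $\widehat V(\pi;\eta_0)-V_1(\pi)$ is a centered empirical mean of $\pi$ times one bounded function. Its supremum over $\Pi$ in absolute value has mean at most $C\sqrt{\mathrm{VC}(\Pi)/n}$ (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1). The regret is at most $2\sup_\Pi|\widehat V-V_1|$, and Theorem 4.1(i) finishes the proof. □

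### C.5 Proof of Theorem 5.1

**Step 1: approximation.** Write $\mu(x)=\bar\mu_u+\sqrt\lambda f(x)$ with $\mathbb E(f\mid U)=0$, so that $1\le\mathbb Ef^2\le2$. Use cells $\{u\}\times B$, where $B$ ranges over the cubes of a grid of side $\omega$. These cells are balanced, and $k\asymp\omega^{-p}$. With $\omega_*=\lambda^{1/(2s)}$, we claim that
$$\|f-f_S\|_2\le C(\omega/\omega_*)^{\min(s,1)},\qquad f_S=\mathbb E(f\mid S).\tag{21}$$

For $s\le1$ this follows directly from the Hölder condition. For $s>1$, approximate $f$ by Taylor polynomials on a grid of side comparable to $\omega_*$. The errors in the function and in its gradient are at most $C$ and $C/\omega_*$. Equivalence of norms on polynomials bounds the $L_2$ norm of the gradient of the approximation by $C/\omega_*$ times its own $L_2$ norm. Hence $\|\nabla f\|_2\le C/\omega_*$, and Poincaré's inequality on the cells gives (21).

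**Step 2: strength.** Write $\Delta=\eta-\eta_0$ and
$$G_{uy}=\frac{\varphi(u,y;\eta_0)}{\varphi(u,y;\eta)}-1=\{1-\varphi(u,y;\eta_0)\}(e^{-\Delta_u-y\Delta_d}-1).$$
This equals $-(\Delta_u+y\Delta_d)$ times a smooth factor in $[1/C,C]$. Define
$$\vartheta_u=\sum_{y=\pm1}\frac{1+y\bar\mu_u}2G_{uy},\qquad\vartheta_d=\Delta_d,\qquad H_u=\frac{G_{u,1}-G_{u,-1}}2.$$
Then $\mathbb E\{\rho(\eta)\mid X\}=\vartheta_U+\sqrt\lambda fH_U$.

Solving for $\Delta_u$ shows that it is a linear combination of $\vartheta_u$ and $\vartheta_d$ with smooth bounded coefficients. This gives Assumption 3.1(ii), and also a representation $H_u=h_{u1}\vartheta_u+h_{u2}\vartheta_d$ of the same kind. The factorization thus holds with $D=\operatorname{diag}(1,\dots,1,\sqrt\lambda)$ and $F_S$ the cell average of
$$F=\big((1+\sqrt\lambda fh_{U1})\,\mathbf e_U,\ fh_{U2}\big).$$

Since $\mathbb E(f_S\mid U)=0$,
$$\|r_S\|_2^2=\mathbb E\vartheta_U^2+\lambda\,\mathbb E(f_S^2H_U^2).$$
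We have $\vartheta_u^2+H_u^2\ge\Delta_d^2/C$ and $\lambda f_S^2\le1$. Therefore $\|r_S\|_2\ge\|D\vartheta\|/C$ whenever $\mathbb Ef_S^2\ge1/2$. By (21), Assumption 3.1 holds once $\omega/\omega_*$ is below a small constant.

**Step 3: the size of $\Upsilon$.** Step 2 and $\mathcal I\succeq\mathcal I_k$ give $\Upsilon\le C/\lambda$. For the reverse bound take $v=\dot\vartheta(\eta_0)^{-1}\mathbf e_d$. Then $v_d=1$ and $\|v^Tj\|_2\le C\sqrt\lambda$. Moreover,
$$v^Tb=-\mathbb E\{\pi(1-A)(Y-m)(v_U+Y)\}=-\mathbb E\{\pi(1-A)\operatorname{Var}(Y\mid X,A=0)\}+O(\|v^Tj\|_2).$$
This stays away from zero. Hence $\Upsilon\ge(v^Tb)^2/(v^T\mathcal Iv)\ge1/(C\lambda)$, and so $\Upsilon\asymp1/\lambda$ on $\mathcal H_n$.

**Step 4: upper bounds.** Take $\omega$ to be a small multiple of $\omega_*$. Theorem 4.1(i), Proposition 4.3 and boundedness give the upper bounds in (i) and (iii).

If $\lambda n^{2s/(2s+p)}\to\infty$, take instead $\omega\asymp n^{-1/(2s+p)}$. Then $k=o(n\lambda)$ and $\omega/\omega_*\to0$, so $\|F-F_S\|_2\to0$. The functions $\sigma^2$ and $m$ are Lipschitz functions of $\mu$ within each stratum, so their cell versions approximate them uniformly. The partitions thus resolve the law. Theorem 4.1(iii) and Step 3 give sufficiency in (ii).

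**Step 5: lower bounds.** Let $P_\circ$ have uniform covariates, $\mu\equiv0$ and $\eta=0$. Assumption 3.2 holds along the curve $\alpha_u=\log\cosh t$, $\gamma=t$, with $\nu=1/2$ and $\ell=-\mathbb E_\circ\pi(X)/2$.

Apply Appendix B with $\varepsilon=1$ and with $3\lambda/8$ in place of $\lambda$. Use a grid whose side $\omega$ is a large constant multiple of $\omega_*$. On each cell, let $\chi$ be a rescaled copy of one smooth compactly supported function with mean zero and mean square one. Under $P_{t,a}$,
$$\mu(x)=-\tfrac12\tanh t-\{\sqrt2+O(t)\}\,a_S\chi(x),\tag{22}$$
where the factor in braces depends only on $t$.

The Hölder norm of (22) is at most $|t|+C\sqrt\lambda\,\omega^{-s}$. By (8), its conditional variance given $U$ has mean $(3\lambda/2)\{1+O(h_0)+o(1)\}$. For small $h_0$ and large $n$ we therefore have $\mathcal N_n\subset\mathcal H_n$. Since $k\asymp\lambda^{-p/(2s)}$, Theorem B.1 gives the lower bound in (i).

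For necessity in (ii), suppose that $\lambda n^{2s/(2s+p)}$ does not tend to infinity. Along a subsequence, $\zeta\asymp n\lambda^{1+p/(2s)}$ converges to some $\zeta_0<\infty$.

- If $\zeta_0>0$, then $k\asymp n\lambda=o(n)$ and $\delta_n\to0$. By (9) and (20), the normalized minimax risk has limit inferior at least $1+1/\{\zeta_0(\zeta_0+2)\}>1$.
- If $\zeta_0=0$, then part (i) and Step 3 bound it below by $\min(n\lambda,1/\zeta)/C$, which diverges.

For (iii), equation (22) shows that approving everyone has value $-\tfrac12\tanh t$ for every $a$. Let $\bar\pi(t)$ be the probability that a given procedure approves everyone, averaged over the prior on $a$. By (10), (11) and the Cauchy–Schwarz inequality, $|\bar\pi'(t)|\le C/\delta_n$.

Let $t_*$ be a small constant multiple of $\min(1,\delta_n)$. Then $|\bar\pi(t_*)-\bar\pi(-t_*)|\le1/2$, so at one of these two points the procedure errs with probability at least $1/4$. Atypical values of $a$ have vanishing prior probability. Some law in $\mathcal H_n$ therefore has regret at least $t_*/C\asymp\mathcal R_n^{1/2}$. □
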